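# The Exact Price of Unmeasured Shift in Benchmark Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that reuse benchmark scores in a new deployment assume that a task representation captures the shift between the two populations. We show that this assumption can be dropped when many models are evaluated, and we determine exactly what dropping it costs. First, let the task distribution shift arbitrarily within Kullback–Leibler divergence $\kappa$, and let $B$ target scores be allocated adaptively among $K$ models. If $K\ll\sqrt B$, the benchmark is asymptotically worthless in the worst case. If $K\gg\sqrt B$, the minimax squared error per model is $(1+o(1))\sqrt{\kappa/(32B)}$, however large $K$ is. No low-rank, smoothness or exchangeability condition is imposed. Second, a tuning-free estimator achieves the same rate in $B$ when the evaluator also changes, through an unknown rule that may differ on every task. It needs neither embeddings nor paired scores. Third, with paired scores and an arbitrary target evaluator, a correction across models lets the Covariate-Adaptive Fusion Estimator match an oracle that knows every attribute driving the shift. The exact constant follows from a reflection identity for the Bayes risk and a structure theorem for the moments of subgaussian vectors.

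## 1 Introduction

A benchmark records how many models perform on one collection of tasks. A deployment has its own tasks and often its own evaluator, and scoring models there is expensive. Anonymous (2027) combines the two sources through the Covariate-Adaptive Fusion Estimator (CAFE). That estimator is efficient under *conditional mean invariance*: given an embedding $X$, the expected benchmark-evaluator score is the same in both populations. The paper identifies unmeasured shift as a limitation of its approach.

The limitation is serious because embeddings discard information. With $n$ target scores per model, a bias of order $n^{-1/2}$ can cancel the gain from fusion, and the same scores cannot reliably detect it. For one model there is no way around this.

With many models, the problem has more structure. A task shift is a single reweighting shared by all of them, and the benchmark shows how each model would respond to each reweighting. Target scores for some models therefore carry information about the biases of the others. Unrelated models do not defeat this argument, since a reweighting of bounded divergence cannot substantially move many unrelated scores at once.

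Our main result makes this trade-off exact. Estimating all deployment scores to a small root mean squared error $\epsilon$ requires, in the worst case,
$$\frac{\kappa}{32\,\epsilon^4}$$
target scores in total once the number of models is large. Evaluating each model separately requires $K/(4\epsilon^2)$. The upper bound holds for every benchmark, and the lower bound covers every adaptive evaluation scheme.

We then give explicit estimators for a finite benchmark and a different evaluator. One of them corrects CAFE, with a guarantee that requires neither invariance nor consistent nuisance estimates.

## 2 Deployment Settings

A task record $t$ contains a prompt, a rubric, the responses of $K$ models and the benchmark evaluator's verdicts. Its benchmark scores are $Y(t)\in[0,1]^K$. Records have law $P_{\mathcal S}$ in the source and $P_{\mathcal T}\ll P_{\mathcal S}$ in the target. The ratio $r=dP_{\mathcal T}/dP_{\mathcal S}$ may depend on the whole record, including features absent from $X$.

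The target evaluator assigns scores $\widetilde Y\in[0,1]^K$, and the estimand is $\mu=\mathbb E_{\mathcal T}\widetilde Y$. On $\mathbb R^K$ we use $\langle u,v\rangle=K^{-1}\sum_k u_kv_k$. The loss $\|\widehat\mu-\mu\|^2$ is thus the squared error averaged over models. The budget $B$ counts scored model–task pairs in the target.

In the *same-evaluator setting*, $\widetilde Y=Y$. A procedure may draw new target tasks, return to earlier ones, and choose each query using everything it has seen. It makes at most $B$ queries. Define
$$\mathcal R(B,K,\kappa)=\sup_{P_{\mathcal S}}\ \inf_{\text{procedure}}\ \sup_{\mathrm{KL}(P_{\mathcal T}\|P_{\mathcal S})\le\kappa}\mathbb E\|\widehat\mu-\mu\|^2 .$$
The outer supremum is over all laws with finitely many score profiles. The procedure knows $P_{\mathcal S}$, which isolates the cost of the shift from that of sampling the benchmark. Access to $X$ changes none of our bounds on $\mathcal R$: the upper bounds ignore $X$, and the lower bounds take it to be constant.

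In the two *different-evaluator settings*, only $N$ independent source records are available. With *unpaired scores*, a target query returns $\widetilde Y_k$. With *paired scores*, it returns $(Y_k,\widetilde Y_k)$.

## 3 Related Work

**Data fusion under unmeasured shift.** Efficiency theory for fusion assumes that some conditional feature is shared across populations (Li and Luedtke, 2023; Qiu et al., 2024; Anonymous, 2027). For one parameter, adaptation to an unknown violation is severely limited (Chen et al., 2021; Armstrong et al., 2025). Other work models the shift as random (Jeong and Rothenhäusler, 2024; Zhang and Rothenhäusler, 2026), imposes a factor model on multiple outcomes (Zheng et al., 2024), or assumes approximate monotonicity across benchmarks (Wegel et al., 2026). Shrinkage across estimands helps when their biases happen to be small (Rosenman et al., 2023; Li and Ignatiadis, 2025). Here the shift is adversarial, the scores are unrestricted, and every bias may be of constant order.

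**Aggregation and exact minimax risk.** Fitting weights on some outcomes to predict others is the idea behind synthetic controls (Abadie et al., 2010; Ben-Michael et al., 2021) and private multiplicative weights (Hardt and Rothblum, 2010). Once benchmark reuse is written this way, the rate $B^{-1/2}$ follows by standard arguments from convex aggregation (Kivinen and Warmuth, 1997; Tsybakov, 2003; Koltchinskii, 2009). We use those arguments for our finite-sample bounds.

They do not give the exact risk. Neither does the theorem of Pinsker (1980), because the set of feasible means need not be an ellipsoid. Our proof draws on rate–distortion optimality conditions (Berger, 1971) and on conditioning to weaken correlations (Montanari, 2008; Eldan, 2020). Lemma 3 is related to the Gaussian behavior of typical projections (Diaconis and Freedman, 1984), but it applies to directions that are far from uniformly distributed. To our knowledge, that lemma and the exact risk are new.

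## 4 Deployment under Unmeasured Task Shift

**Theorem 1.** *Fix $\kappa>0$.*

*(i) For all $B$ and $K$, $\ \mathcal R(B,K,\kappa)\le\sqrt{\kappa/(8B)}$.*

*(ii) If $B\to\infty$ and $K/\sqrt B\to\infty$, then*
$$\mathcal R(B,K,\kappa)=(1+o(1))\sqrt{\frac{\kappa}{32B}} .$$

*(iii) If $B\to\infty$ and $K=O(\sqrt B)$, then $\mathcal R(B,K,\kappa)\asymp K/B$. If $K=o(\sqrt B)$, then $\mathcal R(B,K,\kappa)=(1+o(1))K/(4B)$, the worst-case risk of target-only sample means.*

The proof is in Appendices A.1–A.4.

**Remark 1.** Write $n=B/K$ for the number of scores per model. The transition occurs at $K\asymp n$. Below it, a guaranteed first-order gain requires an assumption such as invariance. Above it, the risk is a fraction $\sqrt{\kappa n/(2K)}$ of $1/(4n)$, and this fraction tends to zero. The theorem also covers $K\gg B$, when most models receive no target score.

**Where the constant comes from.** Let $g$ be the standardized error of an unbiased estimate of $\mu$. Under any prior, reflect it about its posterior mean:
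$$G=2\,\mathbb E[g\mid\text{data}]-g .$$
Then $G$ has the same covariance as $g$, and $\mathbb E\langle G,\mu\rangle$ equals $2\sqrt B$ times the Bayes risk. If $G$ were Gaussian in the direction of a typical score profile, the entropy inequality would give (ii).

To obtain this property, we spend a vanishing share of the budget scoring many models on the same tasks. This accounts for the part of each profile that is easy to predict. The rest is nearly a subgaussian vector. We show that its moments are approximately built from pairings, so they cannot distinguish $G$ from $g$.

## 5 Estimators under Task and Evaluator Shift

### 5.1 Unpaired Scores

Suppose the benchmark supplies $M$ candidate scorings $h_1(t),\dots,h_M(t)\in[0,1]^K$ of each task.

**Assumption 1** (Evaluator shift shared across models). There are unknown probability vectors $\pi(t)$ such that $\mu=\mathbb E_{\mathcal T}\sum_j\pi_j(t)h_j(t)$.

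The dependence of $\pi(t)$ on $t$ is unrestricted. The same-evaluator setting has $M=1$. Two further examples are:

- **Monotone rescoring.** Scores have $J$ levels, and the expected target score is a task-specific nondecreasing function of the benchmark score. Threshold functions give $M=J+1$.
- **Rubric disagreement.** A rubric has $c$ binary criteria. The target evaluator reweights them and overturns verdicts at rates specific to the task and criterion. The verdicts, their complements and the two constants give $M=2c+2$.

Draw $B$ independent target tasks and score one uniformly chosen model $k_b$ on each. Call the scores $\widetilde y_b$, and set
$$Z_k=\frac12+\frac KB\sum_{b:\,k_b=k}\Big(\widetilde y_b-\frac12\Big).$$
For a probability vector $w$ on pairs $(i,j)$, let $h(w)=\sum_{i,j}w_{ij}h_j(t_i)$, where $t_1,\dots,t_N$ are the source records. Let $\mathrm{KL}(w)$ be its divergence from the uniform vector. Define
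$$\widehat\mu=h(\widehat w),\qquad \widehat w\in\arg\min_w\Big\{\|Z-h(w)\|^2+\sqrt{\mathrm{KL}(w)/B}\Big\}.$$

**Theorem 2.** *For any target distribution and evaluator, conditionally on the source records,*
$$\mathbb E\|\widehat\mu-\mu\|^2\le\min_w\Big\{\|h(w)-\mu\|^2+\frac{1+\sqrt{\mathrm{KL}(w)}}{\sqrt B}\Big\}.$$
*If Assumption 1 holds and $\rho=\mathbb E_{\mathcal S}r^2<\infty$, then unconditionally, for every $K$,*
$$\mathbb E\|\widehat\mu-\mu\|^2\le\frac\rho N+\frac{1+\sqrt{\log(8\rho M)}}{\sqrt B}.$$

Poor overlap therefore calls for a proportionally larger benchmark but only logarithmically more target scores.

**Remark 2.** The achieved accuracy can be certified without Assumption 1 or any bound on the shift. Choose $B$ further models uniformly with replacement, and obtain two independent target scores $y,y'$ for each. The products $(\widehat\mu_k-y)(\widehat\mu_k-y')$ lie in $[-1,1]$ and have mean $\|\widehat\mu-\mu\|^2$. By Hoeffding's inequality, their average plus $\sqrt{2\log(1/\alpha)/B}$ is an upper confidence bound of level $1-\alpha$.

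This also certifies rankings. At most a fraction $2\|\widehat\mu-\mu\|^2/\eta^2$ of the $K^2$ ordered pairs are misordered with a true gap above $\eta$.

### 5.2 Paired Scores

We now allow any target evaluator, including one that favors particular models. Each model is scored on its own $n$ independent target tasks. Unscored target prompts are unlimited, so expectations of known functions of $X$ are available.

Fix working versions of the CAFE nuisance functions, for example from a pilot sample: regressions $m_k,\widetilde m_k$, coefficients $a_k$ and a ratio $q>0$. All may be misspecified. Put
$$U_k=a_k(X)\{Y_k-m_k(X)\},\qquad V_k=\widetilde Y_k-\widetilde m_k(X)-U_k,$$
and let $\overline U_k,\overline V_k$ be their target sample means. For a weight function $w$ of the full record, define
$$\widehat\mu_k(w)=\mathbb E_{\mathcal T}\widetilde m_k(X)+\overline V_k+\frac1N\sum_{i=1}^N w(t_i)U_k(t_i).$$
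CAFE is $\widehat\mu(q)$. The oracle $\widehat\mu(r)$ knows every attribute driving the shift and is exactly unbiased.

Let $\sigma^2$ bound $\mathbb E_{\mathcal T}U_k^2$, $\mathbb E_{\mathcal T}V_k^2$ and $\mathbb E_{\mathcal S}\,qU_k^2$ for all $k$.

> **Algorithm 1** Correction of CAFE across models
>
> 1. Compute the discrepancies $\delta_k=N^{-1}\sum_i q(X_i)U_k(t_i)-\overline U_k$.
> 2. Form the $K\times K$ matrix $\Gamma=N^{-1}\sum_i q(X_i)U(t_i)U(t_i)^\top$.
> 3. Set $\lambda=\sigma^2\sqrt{K/n}$ and $S=\Gamma(\Gamma+\lambda I)^{-1}$.
> 4. Return $\widehat\mu=\widehat\mu(q)-S\delta$.

**Theorem 3.** *For every weight function $w$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\mu-\mu\|^2\le\mathbb E\|\widehat\mu(w)-\mu\|^2+\frac{\sigma^2}{\sqrt{Kn}}\Big\{3+\mathbb E_{\mathcal S}\frac{(w-q)^2}{q}\Big\}.$$

**Remark 3.** Suppose $K\gg n$. Taking $w=q$ shows that the correction costs $o(1/n)$, so it preserves the first-order average risk of CAFE when invariance holds. Taking $w=r$ shows that it matches the oracle up to $o(1/n)$ whenever $\mathbb E_{\mathcal S}(r-q)^2/q$ is bounded.

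The condition $K\gg n$ is necessary for this conclusion, and the order of the remainder is then optimal. To see this, use the family in Appendix A.2 with $q=a_k=1$ and $m_k=\widetilde m_k=0$. There $\mathbb E_{\mathcal S}r^2\le e^{2\kappa}$, and the oracle risk vanishes as $N\to\infty$. Every procedure still incurs the risk in Theorem 1.

## 6 Discussion

A large collection of models can take the place of an invariance assumption. Bounded divergence alone makes the total evaluation budget independent of the number of models, and Theorem 1 gives that budget exactly.

The guarantees are averages over models, and they have to be. If the scores are independent fair coins and one is tilted by $\epsilon$, the divergence is $O(\epsilon^2)$. Finding that model still takes order $K/\epsilon^2$ scores (Auer et al., 2002). The design also matters: scoring every model on the same $n$ tasks leaves risk of order $1/n$ when the models are identical.

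The exact constant concerns a known source law and the same evaluator. It is attained by a minimax rule for which we give no efficient algorithm, while the convex projection in part (i) is within a factor of two. We report no experiments.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

Abadie, Diamond and Hainmueller. Synthetic control methods for comparative case studies. *JASA*, 2010.

Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 2017.

Anonymous. From benchmark to deployment: Efficient evaluation of LLMs for health under task and evaluator shift. Submitted to ICLR, 2027.

Armstrong, Kline and Sun. Adapting to misspecification. *Econometrica*, 2025.

Auer, Cesa-Bianchi, Freund and Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

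Ben-Michael, Feller and Rothstein. The augmented synthetic control method. *JASA*, 2021.

Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

Chen, Zhang and Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

Diaconis and Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.

Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

Guo, Shamai and Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

Hardt and Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Jeong and Rothenhäusler. Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370, 2024.

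Kivinen and Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Annals of Statistics*, 2009.

Li and Ignatiadis. Prediction-powered adaptive shrinkage estimation. *ICML*, 2025.

Li and Luedtke. Efficient estimation under data fusion. *Biometrika*, 2023.

Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.

Qiu, Tchetgen Tchetgen and Dobriban. Efficient and multiply robust risk estimation under general forms of dataset shift. *Annals of Statistics*, 2024.

Rosenman, Basse, Owen and Baiocchi. Combining observational and experimental datasets using shrinkage estimators. *Biometrics*, 2023.

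Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

Wegel, Di Gennaro, So and Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997, 2026.

Zhang and Rothenhäusler. Summary-powered prediction under distribution shift. arXiv:2609.30908, 2026.

Zheng, Wu, D'Amour and Franks. Sensitivity to unobserved confounding in studies with factor-structured outcomes. *JASA*, 2024.

## A Proofs

In A.1–A.5 we rescale scores to $[-1,1]$, which multiplies squared errors by four. We write $\phi=2Y-1$, $P=P_{\mathcal S}$ and $Q=P_{\mathcal T}$, and $\mu$ denotes the rescaled mean. Tensors carry the Hilbert–Schmidt norm unless marked "op".

A vector $x$ is *$C$-subgaussian* if $\mathbb Ee^{\langle v,x\rangle}\le e^{C\|v\|^2/2}$ for all $v$. We use the Donsker–Varadhan inequality
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f. \tag{1}$$
Applied to conditional laws, it gives, for $C$-subgaussian $x$ and any random element $H$,
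$$\mathbb E\|\mathbb E[x\mid H]\|^2\le2C\,I(x;H). \tag{2}$$

### A.1 Proof of Theorem 1(i)

A *single draw* scores a uniformly chosen model on a fresh task. From $b$ single draws $(k_i,y_i)$, form $Z=(K/b)\sum_i y_ie_{k_i}$, where $e_k$ is the $k$th coordinate vector. Put $g=\sqrt b\,(Z-\mu)$. Then
$$\langle g,v\rangle=b^{-1/2}\sum_{i\le b}\{y_iv_{k_i}-\langle\mu,v\rangle\}. \tag{3}$$
This variable is centered and has variance at most $\|v\|^2$. By Hoeffding's lemma it is $\|v\|_\infty^2$-subgaussian.

Let $\widehat\mu$ be the projection of $Z$ onto the compact convex set of feasible means. Then $\|\widehat\mu-\mu\|^2\le\langle Z-\mu,\widehat\mu-\mu\rangle$. By (1) and Jensen's inequality, for $\lambda>0$,
$$\sqrt b\;\mathbb E\|\widehat\mu-\mu\|^2\le\mathbb E\langle g,\widehat\mu\rangle\le\frac{\kappa+\log\mathbb E\,\mathbb E_Pe^{\lambda\langle g,\phi\rangle}}\lambda\le\frac\kappa\lambda+\frac\lambda2 .$$
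The risk is therefore at most $\sqrt{2\kappa/b}$. Take $b=B$ and divide by four. ∎

### A.2 Proof of Theorem 1: Lower Bounds and Part (iii)

Let a task consist of $d$ independent signs, with mean zero under $P$ and means $\theta_1,\dots,\theta_d$ under $Q$. Assign $\lfloor K/d\rfloor$ models to each sign and give the remaining models constant scores. When $d=K$ or $d=o(K)$, it suffices to consider the loss $d^{-1}\sum_j(\widehat\theta_j-\theta_j)^2$.

Coordinate $j$ contributes between $\theta_j^2/2$ and $\min(\theta_j^2,\ \theta_j^2/2+\theta_j^4)$ to the divergence. On the divergence ball we thus have $\sum_j\theta_j^2\le2\kappa$, and $\mathbb E_Pr^2=\prod_j(1+\theta_j^2)\le e^{2\kappa}$. By projection, we may assume $\sum_j\widehat\theta_j^2\le2\kappa$.

Give the $(1+\theta_j)/2$ independent symmetric beta priors with $\mathbb E\theta_j^2=v$. Then $\mathbb E\theta_j^4\le3v^2$. Each query reveals at most one new sign. If sign $j$ is seen on $n_j$ tasks, conjugacy gives posterior variance $(1-\bar\theta_j^2)/(v^{-1}+n_j)$ under any adaptive design, where $\bar\theta_j$ is the posterior mean.

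Since $\mathbb E(1-\bar\theta_j^2)^{1/2}\ge1-v$, Cauchy–Schwarz bounds the expected posterior variance below by $(1-v)^2/(v^{-1}+\mathbb En_j)$. By convexity and $\sum_jn_j\le B$, the Bayes risk is at least
$$\frac{(1-v)^2}{v^{-1}+B/d}. \tag{4}$$
It remains to remove the contribution of parameters outside the ball.

*Case $d\asymp\sqrt B$.* Take $v=2\kappa'/d$ with $\kappa'<\kappa$. The divergence converges in probability to $\kappa'$. The loss is at most $(4\kappa+2\sum_j\theta_j^2)/d$, which has $L_2$ norm $O(1/d)$. Parameters outside the ball therefore contribute $o(1/d)$. Letting $\kappa'\uparrow\kappa$ gives the lower bound
$$(1-o(1))\{d/(2\kappa)+B/d\}^{-1}.$$
For (ii), take $d=\lceil\sqrt{2\kappa B}\rceil$ to obtain $(1-o(1))\sqrt{\kappa/(2B)}$. For $K\asymp\sqrt B$, take $d=K$.

*Case $d=K=o(\sqrt B)$.* Choose $d/B\ll v\ll B^{-1/2}$, so that (4) is $(1-o(1))d/B$. Outside the ball, $\sum_j\theta_j^2>\kappa$, so the loss is at most $6(\sum_j\theta_j^2)^2/(\kappa d)$. This contributes at most $18dv^2/\kappa=o(d/B)$.

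Passing to subsequences covers every $K=O(\sqrt B)$. Sample means with $\lfloor B/K\rfloor$ scores per model give the upper bounds in (iii). ∎

### A.3 Three Lemmas

The first lemma is a consequence of the optimality conditions for quadratic rate–distortion.

**Lemma 1.** *Let $x$ be a finitely supported random vector and let $s>0$. There is a finitely supported $U$, in the convex hull of the support of $x$, such that $x-U$ is $s$-subgaussian given $U$ and $I(x;U)\le\mathbb E\|x\|^2/(2s)$. In particular, $\mathbb E[x\mid U]=U$.*

*Proof.* For a probability measure $\pi$ on the hull, put $z_\pi(x)=\int e^{-\|x-u\|^2/2s}\pi(du)$. Minimize $F(\pi)=-\mathbb E\log z_\pi(x)$. Compactness and Carathéodory's theorem give a finitely supported minimizer.

Perturbing $\pi$ toward a point mass shows that
$$c(u):=\mathbb E\big[e^{-\|x-u\|^2/2s}/z_\pi(x)\big]\le1$$
on the hull. Projection onto the hull extends this inequality to every $u$. Since $\int c\,d\pi=1$, we have $c=1$ on the atoms of $\pi$.

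Set $\Pr(U=u\mid x)=\pi(u)e^{-\|x-u\|^2/2s}/z_\pi(x)$. Then $U\sim\pi$, and completing the square gives
$$\mathbb E[e^{\langle v,x-u\rangle}\mid U=u]=e^{s\|v\|^2/2}c(u+sv)\le e^{s\|v\|^2/2}.$$
Finally, $I(x;U)=F(\pi)-\mathbb E\|x-U\|^2/(2s)\le F(\delta_{\mathbb Ex})\le\mathbb E\|x\|^2/(2s)$. ∎

Now draw $\phi$ under $P$ and independent uniform indices $k_1,k_2,\dots$. Let $\mathcal G_m$ be generated by $(k_i,\phi_{k_i})_{i\le m}$.

**Lemma 2.** *Let $\ell$ and $1/\varepsilon$ be positive integers, and put $s=1/(\varepsilon\ell)$. For some $m\le\ell/\varepsilon$ there is a decomposition*
$$\phi=\psi+\chi+\xi,\qquad\psi=\mathbb E_P[\phi\mid\mathcal G_m],\qquad\mathbb E\|\chi\|^2\le2\varepsilon,$$
*in which $\xi$ is finitely supported and $s$-subgaussian. Moreover, $\|\xi\|\le2$, $\mathbb E\xi_k^2\le1$ for each $k$, and $\mathbb E(\|\xi\|^2-1)_+\le2\sqrt s$.*

*Proof.* The error $f(m)=\mathbb E\|\phi-\mathbb E[\phi\mid\mathcal G_m]\|^2$ is nonincreasing and at most one. Choose $m\le\ell/\varepsilon$ with $f(m)-f(m+\ell)\le\varepsilon$. Apply Lemma 1 conditionally on $\mathcal G_m$, independently of the later indices. Put $\chi=U-\psi$ and $\xi=\phi-U$.

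Each $\phi_k$ is conditionally 1-subgaussian about its conditional mean. The chain rule and (2) give
$$\sum_{i=m}^{m+\ell-1}\mathbb E\big\|\mathbb E[\phi\mid\mathcal G_i,U]-\mathbb E[\phi\mid\mathcal G_i]\big\|^2\le2I(U;\phi\mid\mathcal G_m)\le1/s .$$
Some term is at most $\varepsilon$. For that $i$, we have $f(m+\ell)\le f(i)\le\mathbb E\|\xi\|^2+\varepsilon$. Hence $\mathbb E\|\chi\|^2=f(m)-\mathbb E\|\xi\|^2\le2\varepsilon$.

The bounds on $\|\xi\|$ and $\mathbb E\xi_k^2$ hold because $U$ is a conditional mean of $\phi$. Also $\|\xi\|^2=\|\phi\|^2-\|U\|^2-2\langle\xi,U\rangle$ and $\mathbb E\langle\xi,U\rangle^2\le s$, which gives the last claim. ∎

For a random vector $x$ in Euclidean $\mathbb R^D$, write $M_k(x)=D^{-k/4}\,\mathbb Ex^{\otimes k}$. If $x'$ is an independent copy, then
$$\|M_k(x)\|^2=\mathbb E\big(\langle x,x'\rangle/\sqrt D\big)^k.$$
For $p\ge2$, conditioning on $x'$ and applying Minkowski's inequality shows that
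$$\sup_{\|v\|=1}\|\langle v,x\rangle\|_{L_p}\le c\quad\Longrightarrow\quad\big\|\langle x,x'\rangle/\sqrt D\big\|_{L_p}\le c^2. \tag{5}$$

For even $k\ge2$, let $\mathcal W_k$ be the convex hull of the symmetrized tensors $\mathrm{Sym}(A_1\otimes\dots\otimes A_{k/2})$, where the $A_i$ are matrices with $\|A_i\|\le1$. Put $\mathcal W_0=[-1,1]$, and $\mathcal W_k=\{0\}$ for odd $k$.

**Lemma 3** (Subgaussian moments are built from pairings)**.** *For every $k$, $C$ and $\eta>0$, there are $L$ and $D_0$ with the following property. If $D\ge D_0$ and $x\in\mathbb R^D$ is finitely supported and $C$-subgaussian, then $M_k(x)$ is within distance $\eta$ of $L\mathcal W_k$.*

*Proof.* The cases $k=0,1$ are immediate. Let $k\ge2$, and assume the claim for $k-2$ with all constants.

For $\tau\in(0,1)$, let $O_\tau=\sqrt\tau\,x+\gamma$ with $\gamma$ an independent standard normal vector, and write $O=O_\tau$. Apply Lemma 1 to the law of $x$ given $O$, with $s=\tau^{-2}$ and a measurable choice of minimizer. This gives $U=\mathbb E[x\mid O,U]$ and $z=x-U$, where $z$ is $s$-subgaussian given $(O,U)$ and
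$$I(x;U\mid O)\le C\tau^2D/2 .$$
Unconditionally, $O$, $U$ and $z$ are subgaussian with constants $C+1$, $C$ and $4C$.

*Step 1: $\|\mathbb EUU^\top\|^2\lesssim\tau^2D$, with a constant depending only on $C$.* Let $\Pi$ be an orthogonal projection of rank $m$. Put $V=\Pi x+\gamma'$, with $\gamma'$ independent and standard normal on the range of $\Pi$.

We use the identity $I(x;O_\tau)=\frac12\int_0^\tau\mathbb E\|x-\mathbb E[x\mid O_t]\|^2dt$ (Guo et al., 2005), both unconditionally and given $V$. Since $I(V;O)=I(x;O)-I(x;O\mid V)$, it yields
$$I(V;O)\le\frac12\int_0^\tau\mathbb E\|\mathbb E[x\mid O_t,V]\|^2dt\le\frac{C^2\tau}2(\tau D+m).$$
The last step uses (2) and the Gaussian channel bound $I(x;O_t,V)\le C(tD+m)/2$.

The vector $V$ is $(C+1)$-subgaussian, and $\mathbb E[V\mid O,U]=\Pi U$. Applying (2) again,
$$\mathbb E\|\Pi U\|^2\le2(C+1)\{I(V;O)+I(x;U\mid O)\}\le c(\tau m+\tau^2D),$$
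where $c=c(C)$. Choose $\Pi$ to project onto the eigenvectors of $\mathbb EUU^\top$ with eigenvalues above $2c\tau$. The display shows that those eigenvalues sum to at most $2c\tau^2D$. Each is at most $C$, and the remaining eigenvalues are at most $2c\tau$. This proves Step 1.

*Step 2: expansion.* Since $\sqrt\tau\,\mathbb Ex^{\otimes k}=\mathbb E[O\otimes x^{\otimes(k-1)}]$,
$$M_k(x)=\tau^{-1/2}\sum_{j=0}^{k-1}\binom{k-1}j\mathrm{Sym}\,T_j,\qquad T_j=D^{-k/4}\,\mathbb E[O\otimes U^{\otimes j}\otimes z^{\otimes(k-1-j)}].$$
Take an independent copy of $(O,U,z)$. Let $o,u,\zeta$ be the three inner products with the copy, each divided by $\sqrt D$. Then $\|T_j\|^2=\mathbb E[o\,u^j\zeta^{k-1-j}]$.

By (5), the moments of $o,u,\zeta$ are bounded uniformly in $\tau$ and $D$. Step 1 says that $\mathbb Eu^2\lesssim\tau^2$. For $j\ge2$, Hölder's inequality gives
$$\|T_j\|^2\lesssim(\mathbb Eu^2)^{3/4}\lesssim\tau^{3/2}.$$
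These terms contribute $O(\tau^{1/4})$ to $M_k(x)$. Fix $\tau$ so that their total is below $\eta/2$.

*Step 3: the terms $j=0,1$.* Put $N_i=D^{-i/4}\,\mathbb E[z^{\otimes i}\mid O,U]$. By (5), $\|N_i\|$ is bounded almost surely in terms of $s$ and $i$. Cauchy–Schwarz, applied to each coordinate of $N$, gives the general inequality
$$\|\mathbb E[H\otimes N]\|^2\le\|\mathbb E[H\otimes H]\|_{\rm op}\;\mathbb E\|N\|^2. \tag{6}$$
Thus $T_0=D^{-1/4}\,\mathbb E[O\otimes N_{k-1}]$ has norm $O(D^{-1/4})$.

Next, $T_1=\mathbb E[H\otimes N_{k-2}]$ with $H=O\otimes U/\sqrt D$. The operator $\mathbb E[H\otimes H]$ has squared Hilbert–Schmidt norm $\mathbb E[o^2u^2]=O(1)$. Its $i$th largest eigenvalue is therefore $O(i^{-1/2})$. In its orthonormal eigenbasis of matrices $A_i$,
$$T_1=\sum_iA_i\otimes\mathbb E[\langle A_i,H\rangle N_{k-2}].$$
By (6), the terms with $i>J$ have total norm $O(J^{-1/4})$.

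In the other terms, replace $N_{k-2}$ by its nearest point in $L'\mathcal W_{k-2}$. For any $\eta'>0$, the induction hypothesis with constant $s$ makes this replacement accurate to $\eta'$, for suitable $L'$ and large $D$. By (6), it changes $T_1$ by $O(\eta')$. After symmetrization, the result lies in $O(JL')\,\mathcal W_k$. Choose $J$ large, $\eta'$ small, and then $D_0$ large. ∎

### A.4 Proof of Theorem 1(ii): Upper Bound

*Step 1: the design.* Fix $\varepsilon<1/4$ with $1/\varepsilon$ an integer. Put $\ell=\lceil\varepsilon^3\sqrt B\rceil$ and $D=\lceil\sqrt B/\varepsilon\rceil$, and apply Lemma 2.

On each of $D$ target tasks, score $m$ independently chosen models and compute $\psi$. The average $\widehat\nu$ estimates $\nu=\mathbb E_Q\psi$ with $\mathbb E\|\widehat\nu-\nu\|^2\le1/D$. For large $B$ this costs at most $2\varepsilon B$ queries. Spend the rest on single draws.

For this design the sample space is finite, the divergence ball is compact, and the risk is continuous and convex in the estimator. By the minimax theorem, it suffices to bound the Bayes risk under every prior on the ball. Take any sequence of benchmarks and priors with $B\to\infty$. We pass to subsequences as needed, and expectations now include $Q$.

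*Step 2: a small posterior covariance.* Let $\mathcal D_b$ contain the first-stage data and the first $b$ single draws, and let $R_b$ be the Bayes risk. It is nonincreasing in $b$, and $R_b\le\sqrt{2\kappa/b}$ by A.1.

Given its index $k$, the next score has conditional variance at most one. Its conditional covariance with $\mu_j$ is $\mathrm{Cov}(\mu_j,\mu_k\mid\mathcal D_b)$. Linear prediction, averaged over $j$ and $k$, gives
$$R_b-R_{b+1}\ge\mathbb E\|\mathrm{Cov}(\mu\mid\mathcal D_b)\|^2.$$
Hence some $b\in[(1-3\varepsilon)B,(1-2\varepsilon)B]$ satisfies
$$\mathbb E\|\mathrm{Cov}(\mu\mid\mathcal D_b)\|_{\rm op}=O_\varepsilon(B^{-3/4}). \tag{7}$$
Fix this $b$. It is enough to bound $R_b$.

*Step 3: reflection.* With $g$ as in (3), put
$$\bar g=\mathbb E[g\mid\mathcal D_b],\qquad\Delta=\sqrt b\,\{\mu-\mathbb E[\mu\mid\mathcal D_b]\},\qquad G=\bar g+\Delta .$$
Then $g=\bar g-\Delta$ and $\mathbb E[\Delta\mid\mathcal D_b]=0$. It follows that
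$$\mathbb E\langle G,v\rangle^2=\mathbb E\langle g,v\rangle^2\le\|v\|^2,\qquad\mathbb E\|\Delta\|^2=bR_b\le\sqrt{2\kappa B}. \tag{8}$$
Since $\mathbb E[g\mid Q]=0$, every bounded vector function $h(Q)$ satisfies
$$\mathbb E\langle G,h(Q)\rangle=2\,\mathbb E\langle\Delta,h(Q)\rangle. \tag{9}$$

Take $h=\mu-\nu$. We have $\mathbb E\langle\Delta,\mu\rangle=\sqrt b\,R_b$. Also $\mathbb E\langle\Delta,\nu\rangle=\mathbb E\langle\Delta,\nu-\widehat\nu\rangle=O(\sqrt\varepsilon)$ by (8).

Draw $(\phi,\psi,\chi,\xi)$ under $P$, independently of $(Q,\mathcal D_b)$, and evaluate $r=dQ/dP$ at this draw. Then $\mathbb Er=1$, $\mathbb E[r\log r]\le\kappa$ and $\mu-\nu=\mathbb E[r(\chi+\xi)\mid Q]$. So (9) gives
$$2\sqrt b\,R_b\le\mathbb E[r\langle G,\chi+\xi\rangle]+O(\sqrt\varepsilon). \tag{10}$$
Here and in Step 4, implied constants depend only on $\kappa$.

*Step 4: three negligible terms.* Fix $\Lambda>e$ and put $\tilde r=\min(r,\Lambda)$. Then $\mathbb E[\tilde r^2\mid Q]\le\Lambda$.

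First, any 36-subgaussian $W$, jointly distributed with $r$, satisfies
$$\mathbb E[r|W|;\,r>\Lambda]\le\omega(\Lambda):=\frac{20(\kappa+1)}{\sqrt{\log\Lambda}}+O(\Lambda^{-1/2}). \tag{11}$$
The event $|W|\le20\sqrt{\log r}$ gives the first term. On its complement $r<e^{W^2/400}$, and Cauchy–Schwarz with $\Pr(r>\Lambda)\le1/\Lambda$ gives the second. Now $\|\chi+\xi\|_\infty\le2$ and $G=2\bar g-g$. By (3) and the Jensen and Hölder inequalities, $\langle G,\chi+\xi\rangle$ is 36-subgaussian. We may therefore replace $r$ by $\tilde r$ in (10) at cost $\omega(\Lambda)$.

Second, (8) and Lemma 2 give $\mathbb E[\tilde r\langle G,\chi\rangle]\le\sqrt{2\Lambda\varepsilon}$.

Third, let $\Pi$ project onto the eigenvectors of $\Sigma=\mathbb E[\xi\otimes\xi]$ with eigenvalues at least $1/D$. Its rank is at most $D$. By (6), the vector $h(Q)=\mathbb E[\tilde r(I-\Pi)\xi\mid Q]$ has squared norm at most $\Lambda/D$. By (8) and (9), its contribution is $O(\sqrt{\Lambda\varepsilon})$.

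With $W=\langle G,\Pi\xi\rangle$, we have shown that
$$2\sqrt b\,R_b\le\mathbb E[\tilde rW]+\omega(\Lambda)+O(\sqrt{\Lambda\varepsilon}). \tag{12}$$

*Step 5: the limit law of $W$.* For $v$ in the range of $\Pi$,
$$|v_k|=\big|\mathbb E[\xi_k\langle\xi,\Sigma^{-1}v\rangle]\big|\le\sqrt D\,\|v\|.$$
The normalized summands in (3) are thus $O_\varepsilon(B^{-1/4})\|v\|$. By Bernstein's inequality, $\|\langle g,v\rangle\|_{L_p}\lesssim_p\|v\|$. By Jensen's inequality, the same holds for $\bar g$ and $G$.

Put $W_0=\langle g,\Pi\xi\rangle$. Given $(Q,\xi)$, the central limit theorem applies with variance at most $\|\xi\|^2$, and $\mathbb E(\|\xi\|^2-1)_+\to0$. Along a subsequence, $W_0$ therefore converges with all its moments to a mixture of centered normal laws with variances at most one. We claim that $W$ has the same limit.

Embed the range of $\Pi$ isometrically in $\mathbb R^D$. For the rest of this step, replace $g,\bar g,\Delta,G$ by their projections. The vector $x=\sqrt D\,\Pi\xi$ is subgaussian with constant $sD\le2\varepsilon^{-5}$. By independence,
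$$\mathbb EW^k-\mathbb EW_0^k=\langle M_k(G)-M_k(g),\,M_k(x)\rangle .$$
The tensors $M_k(G)$ and $M_k(g)$ are bounded by (5). By Lemma 3, the difference tends to zero for odd $k$. For even $k$, it suffices to show that
$$\mathbb E\prod_{i\le k/2}\frac{G^\top A_iG}{\sqrt D}-\mathbb E\prod_{i\le k/2}\frac{g^\top A_ig}{\sqrt D}\longrightarrow0 \tag{13}$$
uniformly over symmetric matrices with $\|A_i\|\le1$.

Each factor has bounded moments, because $A_i$ has nuclear norm at most $\sqrt D$. Moreover, $G^\top AG-g^\top Ag=4\bar g^\top A\Delta$. Conditioning on $\mathcal D_b$ and using (7),
$$\mathbb E|\bar g^\top A\Delta|\le\big(\mathbb E\|A\bar g\|^2\big)^{1/2}\big(b\,\mathbb E\|\mathrm{Cov}(\mu\mid\mathcal D_b)\|_{\rm op}\big)^{1/2}=O_\varepsilon(B^{1/8})=o(\sqrt D).$$
Here $\mathbb E\|A\bar g\|^2\le1$ because $\mathbb E\bar g\bar g^\top\preceq I$. The difference between corresponding factors thus tends to zero in $L_1$, and hence in every $L_p$ with $p<\infty$. This proves (13).

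The limiting mixture is determined by its moments, so the claim follows.

*Step 6: conclusion.* The entropy bound makes $r$ uniformly integrable. Along a further subsequence, $(r,W)$ converges in law to $(r_\infty,W_\infty)$. The limit satisfies $\mathbb Er_\infty=1$ and $\mathbb E[r_\infty\log r_\infty]\le\kappa$, and $W_\infty$ is 1-subgaussian.

Since $\mathbb EW^2\le1$, we may pass to the limit in $\mathbb E[\tilde rW]$. By (1) and (11),
$$\lim\mathbb E[\tilde rW]=\mathbb E[\min(r_\infty,\Lambda)W_\infty]\le\sqrt{2\kappa}+\omega(\Lambda).$$
Insert this in (12) and use $b\ge(1-3\varepsilon)B$. Let $\varepsilon\to0$ and then $\Lambda\to\infty$. The rescaled minimax risk is at most $(1+o(1))\sqrt{\kappa/(2B)}$, uniformly over $K$ and $P$. Dividing by four completes the proof. ∎

### A.5 Proof of Theorem 2

After rescaling, the penalty is $4\sqrt{\mathrm{KL}(w)/B}$. Equation (3) holds for any evaluator, so each $W_{ij}=\langle g,h_j(t_i)\rangle$ is 1-subgaussian given the source. Hence $\mathbb Ee^{W_{ij}^2/4}\le\sqrt2$.

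Let $\Xi\ge0$ be the logarithm of the average of $e^{W_{ij}^2/4}$ over $(i,j)$. Then $\mathbb E\Xi\le1$. Applying (1) to $W_{ij}^2/4$ gives, for every $w$,
$$\langle g,h(w)\rangle\le2\sqrt{\mathrm{KL}(w)}+2\sqrt\Xi .$$
Compare the objective at $\widehat w$ with its value at a fixed $w$, and apply this bound at $\widehat w$:
$$\|\widehat\mu-\mu\|^2\le\|h(w)-\mu\|^2+\frac{4\sqrt{\mathrm{KL}(w)}+4\sqrt\Xi-2\langle g,h(w)\rangle}{\sqrt B}.$$
Taking expectations and dividing by four proves the first claim.

For the second, write $r_i=r(t_i)$, $\bar r=N^{-1}\sum_ir_i$ and $f=\sum_j\pi_jh_j$. Put $w_i=r_i/(N\bar r)$, or $w_i=1/N$ if $\bar r=0$, and take $w_{ij}=w_i\pi_j(t_i)$. As in Agapiou et al. (2017),
$$h(w)-\mu=\Big\{\frac1N\sum_ir_if(t_i)-\mu\Big\}+(1-\bar r)h(w).$$
Each term has mean squared norm at most $\rho/N$. So $\mathbb E\|h(w)-\mu\|^2\le4\rho/N$, which is $\rho/N$ on the original scale.

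By Jensen's inequality, $\mathrm{KL}(w)\le\log(MN\sum_iw_i^2)$. Also
$$N\sum_iw_i^2\le\frac4N\sum_ir_i^2+N\,\mathbb I(\bar r<1/2).$$
By Chebyshev's inequality, the right side has expectation at most $8\rho$. Hence $\mathbb E\sqrt{\mathrm{KL}(w)}\le\sqrt{\log(8\rho M)}$. ∎

### A.6 Proof of Theorem 3

Here $|\cdot|$ is the unnormalized Euclidean norm. Put
$$v(w)=\frac1N\sum_iw(t_i)U(t_i)-\mathbb E_{\mathcal T}U,\qquad e_U=\overline U-\mathbb E_{\mathcal T}U,\qquad e_V=\overline V-\mathbb E_{\mathcal T}V.$$
Then
$$\widehat\mu(w)-\mu=e_V+v(w),\qquad\widehat\mu-\mu=e_V+Se_U+(I-S)v(q).$$
The target errors are centered, independent across models, and independent of the source. Since $0\preceq S^2\preceq S\preceq\Gamma/\lambda$ and $\mathbb E\operatorname{tr}\Gamma\le K\sigma^2$,
$$\mathbb E|\widehat\mu-\mu|^2\le\mathbb E|e_V|^2+\mathbb E|(I-S)v(q)|^2+\frac{3K\sigma^4}{\lambda n}.$$

Write $\Gamma=\Phi\Phi^\top$, where column $i$ of $\Phi$ is $\sqrt{q(X_i)/N}\,U(t_i)$. For every vector $v$,
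$$|(I-S)v|^2\le\lambda v^\top(\Gamma+\lambda I)^{-1}v=\min_c\{|v-\Phi c|^2+\lambda|c|^2\}.$$
Choose $c_i=\{q(X_i)-w(t_i)\}/\sqrt{Nq(X_i)}$. Then $v(q)-\Phi c=v(w)$ and $\mathbb E|c|^2=\mathbb E_{\mathcal S}(w-q)^2/q$. Dividing by $K$,
$$\mathbb E\|\widehat\mu-\mu\|^2\le\mathbb E\|\widehat\mu(w)-\mu\|^2+\frac\lambda K\,\mathbb E_{\mathcal S}\frac{(w-q)^2}q+\frac{3\sigma^4}{\lambda n}.$$
Substituting $\lambda=\sigma^2\sqrt{K/n}$ proves the theorem. ∎
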